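# A Short Proof of the Query Bounds for Connected Components of an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph on $n$ known vertices is hidden behind an oracle that, given a set of vertices, returns the union of the components meeting that set. The number $k$ of components is unknown. For $2\le k\le n$ and algorithms that never err, Shi and West showed that finding the components takes $\Theta(\min\{k,\log n\})$ queries deterministically, expected $\Theta(\min\{k,\log k+\log\log n\})$ queries with randomization, and $\Theta(\log k)$ queries nondeterministically. We give a short, self-contained proof of these bounds with explicit constants. The randomized algorithm is two binary searches. The randomized lower bound repeats one reduction, which saves the first query with probability at least $1/4$.

## 1 Introduction

Let $G$ be an unknown undirected graph on a known set $V$ of $n$ vertices. A *query* is a set $S\subseteq V$, and its answer $Q(S)$ is the union of the components of $G$ that meet $S$. We identify a component with its vertex set. The task is to list the components using few adaptive queries. Their number $k$ is not supplied, so an algorithm must be correct on every graph on $V$.

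A randomized algorithm is a probability distribution over correct deterministic algorithms, and it is charged the expected number of queries. A nondeterministic algorithm makes a guess and is allowed to fail. Any output it gives must be correct, and it is charged for its cheapest successful guess. In each model we measure the worst case over $n$-vertex graphs with exactly $k$ components. Logarithms have base 2.

The problem models the search for short circuits in a wiring network, whose study goes back to Kautz [4]. Shi and Fuchs [9] gave a deterministic halving algorithm. Shi and West [10] determined the complexity in all three models, and theirs is the theorem proved here. Table 1 states it with the constants we obtain. When $k=1$ and $n\ge2$, one query is necessary and sufficient.

**Table 1.** Bounds on the number of queries, for all $2\le k\le n$.

| | Lower bound | Upper bound |
|---|---|---|
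| **Deterministic** | $\min\{k,\log n\}$ | $2\min\{k,\lceil\log n\rceil\}$ |
| **Randomized** | $\frac1{17}\min\{k,\log k+\log\log n\}$ | $2\min\{k,\log k+\log\log n+5\}$ |
| **Nondeterministic** | $\log k$ | $\lceil\log k\rceil+1$ |

The difficulty lies in the randomized row. The algorithm of [10] samples square-root-sized subsets for $\log\log n$ rounds, and its analysis follows conditional expectations through those rounds. We make one random choice at the start and compute one expectation. This also improves the bound $4\log k+2\log\log n+1$ of [10] to $\log k+\log\log n+5$.

The lower bound of [10] applies Yao's principle to cliques whose sizes have exponents given by a random walk. It needs high-probability claims about which cliques a query meets, an identification of the subproblem that remains, and the solution of a two-parameter recurrence. We replace all of this by an exact simulation and a union bound. A journal version [11] of that paper exists. We were unable to consult it, so these comparisons refer to [10]. We know of no other proof.

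Several ingredients are borrowed.

- Procedure $\mathcal M$ is the binary countdown method of bus arbitration [8], run in all components at once. Algorithm 1 recasts the halving algorithm of [9, 10].
- Searching over geometric scales goes back at least to Willard [12], and thinning a set of competitors by geometric labels is familiar from leader election [1; 2, §17.5]. Bounding ties by memorylessness is an idea used in [5, 6].
- Removing the first step of an algorithm by a reduction is the round elimination method [7], whose roots include Ajtai's work [3].
- Replacing each vertex by many copies appears in Lemma 8 of [10], and our coin toss between two scales is suggested by the random walk used there. Theorems 5 and 7 follow the arguments of [10].

The main contribution is the reduction in Lemmas 8 and 9. No result from these sources is assumed.

## 2 Deterministic Algorithm

Querying a single vertex reveals its component. By always choosing a vertex whose component is not yet known, we finish in $k$ queries. Call this the *one-vertex algorithm*. Our other algorithms use the following procedure, which performs a binary search in every component simultaneously.

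**Procedure** $\mathcal M(f,b)$.
**Input:** Labels $f:V\to\{0,\dots,2^b-1\}$.
**Output:** For each vertex $v$, the largest label $g(v)$ in its component.
**Method:**

1. Set $g(v)\leftarrow0$ for all $v$.
2. **For** $i\leftarrow b-1$ **down to** $0$: query $S=\{u: f(u)\ge g(u)+2^i\}$, and add $2^i$ to $g(v)$ for all $v\in Q(S)$.
3. **Return** $g$.

**Lemma 1.** *Procedure $\mathcal M(f,b)$ is correct and makes $b$ queries.*

*Proof.* Fix a component $C$ with largest label $\mu$. Every answer contains $C$ or avoids it, so $g$ always has a single value $\gamma$ on $C$. Suppose that $\gamma\le\mu<\gamma+2^{i+1}$ before step $i$, as is true initially. The step increases $\gamma$ by $2^i$ exactly when $\mu\ge\gamma+2^i$. Afterwards, therefore, $\gamma\le\mu<\gamma+2^i$. After step $0$ this gives $\gamma=\mu$. □

**Algorithm 1.**
**Input:** A set $R\subseteq V$ that meets every component.
**Output:** The components.
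**Method:**

1. Let $f$ number the vertices of $R$ from $0$ to $|R|-1$, and let $f=0$ elsewhere.
2. Compute $g\leftarrow\mathcal M(f,\lceil\log|R|\rceil)$.
3. Report the classes of vertices with equal values of $g$.

**Theorem 2.** *If $R$ meets every component, then Algorithm 1 finds the components in $\lceil\log|R|\rceil$ queries.*

*Proof.* In each component the largest label is attained at a vertex of $R$. These vertices have distinct labels, so $g$ takes different values on different components. □

Taking $R=V$ costs $\lceil\log n\rceil$ queries. If this algorithm and the one-vertex algorithm take turns until one finishes, the cost is at most $2\min\{k,\lceil\log n\rceil\}$.

A nondeterministic algorithm guesses $R$, checks with one query that $Q(R)=V$, and runs Algorithm 1. When the guess has one vertex in each component, the cost is $\lceil\log k\rceil+1$.

## 3 Randomized Algorithm

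By Theorem 2, it is enough to find a small set meeting every component. We draw short random labels and keep the vertices whose labels are largest in their components. Assume $n\ge2$, and put $L=\lceil\log n\rceil$.

**Algorithm 2.**
**Input:** The vertex set $V$.
**Output:** The components.
**Method:**

1. Choose labels $f(v)\in\{0,\dots,L\}$ independently, with $\Pr[f(v)\ge i]=2^{-i}$ for $0\le i\le L$.
2. Compute $g\leftarrow\mathcal M(f,\lfloor\log L\rfloor+1)$.
3. Run Algorithm 1 on $R=\{v:f(v)=g(v)\}$.

The set $R$ meets every component, so the output is always correct.

**Lemma 3.** $E|R|\le2k+1$.

*Proof.* Call $v$ a *winner* if its label is strictly larger than every other label in its component. We claim that
$$\Pr[v\in R]\le2\Pr[v\text{ is a winner}]+1/n.$$
An isolated vertex is always a winner. For any other $v$, condition on the labels of the other vertices in its component, and let $i$ be their maximum. If $i<L$, then $\Pr[f(v)\ge i]=2\Pr[f(v)>i]$. If $i=L$, then $\Pr[f(v)\ge i]=2^{-L}\le1/n$. This proves the claim. Now sum over $v$, noting that there are at most $k$ winners. □

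**Theorem 4.** *On a graph with $n\ge2$ vertices and $k$ components, Algorithm 2 makes at most $\log k+\log\log n+5$ queries in expectation.*

*Proof.* Since $L\le2\log n$, line 2 makes at most $\log\log n+2$ queries. By concavity of the logarithm and Lemma 3, the expected cost of line 3 is at most $1+\log(2k+1)\le\log k+3$. □

Taking turns with the one-vertex algorithm gives the randomized upper bound in Table 1.

## 4 Lower Bounds

**Theorem 5.** *In each of the three models, every run that outputs the components of a graph with $k$ components makes at least $\log k$ queries.*

*Proof.* Fix the coins or the guess, and suppose the run makes $t$ queries with $2^t<k$. Then some two components are met by exactly the same queries. Adding an edge between them changes no answer, so the algorithm gives the same output on the new graph. That output is wrong. □

The other two bounds come from using an algorithm for large graphs to solve the problem on small ones. Let $V$ and $W$ be vertex sets. A *lift* consists of a map $\phi$ from a subset $W_0\subseteq W$ **onto** $V$, together with a partition of $W-W_0$ into nonempty *dummy groups*. For $S\subseteq W$, write $\phi(S)$ for $\phi(S\cap W_0)$.

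Given a graph $G$ on $V$, form a graph $G^\phi$ on $W$ by placing a clique on $\phi^{-1}(C)$ for each component $C$ of $G$, and a clique on each dummy group. If $G$ has $k$ components and there are $d$ dummy groups, then $G^\phi$ has exactly $k+d$ components. Call a set $S\subseteq W$ *free* for $\phi$ if $\phi(S)=\emptyset$ or $\phi(S)=V$.

Let $c(A,G)$ denote the number of queries made by a deterministic algorithm $A$ on $G$. On two or more vertices, $A$ must make a first query, since it has to distinguish the complete graph from the edgeless one. This first query does not depend on $G$.

**Lemma 6.** *Let $A$ be a deterministic algorithm on $W$, where $|W|\ge2$, and let $\phi$ be a lift. There is a deterministic algorithm $A^\phi$ on $V$ such that $c(A^\phi,G)\le c(A,G^\phi)$ for every $G$. If the first query of $A$ is free for $\phi$, then $c(A^\phi,G)\le c(A,G^\phi)-1$ for every $G$.*

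*Proof.* Simulate $A$ on $G^\phi$. When $A$ asks $S$, ask $\phi(S)$ in $G$, and give $A$ the set $\phi^{-1}(Q(\phi(S)))$ together with the dummy groups meeting $S$. This is the true answer in $G^\phi$. When $S$ is free no query is needed, because $Q(\emptyset)=\emptyset$ and $Q(V)=V$. At the end, discard the dummy groups from the output of $A$ and apply $\phi$ to the remaining components. □

Let $\operatorname{Det}(n,k)$ and $\operatorname{Rand}(n,k)$ be the infima, over deterministic and randomized algorithms respectively, of the worst-case cost on $n$-vertex graphs with exactly $k$ components. The algorithms must still be correct on all $n$-vertex graphs.

**Theorem 7.** *For $1\le k\le n$, we have $\operatorname{Det}(n,k)\ge\min\{k,\log n\}$.*

*Proof.* Use induction on $n$. The bound is zero for $n=1$, and the first query settles the case $k=1<n$. Otherwise put $m=\lceil n/2\rceil$ and $j=\min\{k-1,m\}$, so that $1\le k-j\le n-m$.

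Let $A$ be an algorithm on an $n$-set $W$, with first query $S$. Choose an $m$-set $V$ contained in $S$ or in $W-S$. Let $\phi$ be the identity on $V$, and split $W-V$ into $k-j$ dummy groups. Then $S$ is free, and graphs with $j$ components lift to graphs with $k$ components. By Lemma 6 and induction, the worst-case cost of $A$ is at least
$$1+\operatorname{Det}(m,j)\ge1+\min\{k-1,m,\log m\}\ge\min\{k,\log n\}.\qquad\square$$

Against a randomized algorithm, the lift has to be chosen without seeing the first query. A coin toss handles this. A small query is likely to miss one hidden copy of $V$, while a large query is likely to cover $V$ if there are many shuffled copies.

**Lemma 8.** *Let $|V|=m\ge1$ and $|W|>2m^3$. There is a random lift $\phi$, always with exactly one dummy group, for which each fixed $S\subseteq W$ is free with probability at least $1/4$.*

*Proof.* Fix $2m^2$ disjoint $m$-subsets of $W$, called *rows*. Map each row onto $V$ by an independent, uniformly random bijection. Toss a fair coin. On heads keep all the rows, and on tails keep one row chosen uniformly at random. The maps on the kept rows define $\phi$. The remaining vertices form the dummy group, which is nonempty because $|W|>2m^3$.

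Suppose $S$ meets at most $m^2$ rows. Given tails, $S$ misses the kept row with probability at least $1/2$, and then $\phi(S)=\emptyset$.

Suppose instead that $S$ meets more than $m^2$ rows, and fix $m^2$ vertices of $S$ in different rows. Given heads, their images are independent and uniform on $V$. The conditional probability that $\phi(S)\ne V$ is therefore at most
$$m(1-1/m)^{m^2}\le me^{-m}<1/2.$$

In either case, $S$ is free with probability at least $\frac12\cdot\frac12$. □

**Lemma 9.** *If $1\le k\le m$ and $n>2m^3$, then*
$$\operatorname{Rand}(n,k+1)\ge\operatorname{Rand}(m,k)+\tfrac14.$$

*Proof.* Take a randomized algorithm on $n$ vertices whose expected cost is at most $T$ on every graph with $k+1$ components. Draw a deterministic algorithm $A$ from it, and independently draw $\phi$ as in Lemma 8. Then $A^\phi$ is a randomized algorithm on $m$ vertices.

For each fixed $A$, its first query is free with probability at least $1/4$. For each fixed $\phi$ and each $G$ with $k$ components, $G^\phi$ is a fixed graph with $k+1$ components, so $E_A[c(A,G^\phi)]\le T$. Lemma 6 now gives, for every such $G$,
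$$E[c(A^\phi,G)]\le E[c(A,G^\phi)]-\tfrac14\le T-\tfrac14.\qquad\square$$

**Theorem 10.** *For $2\le k\le n$, we have $\operatorname{Rand}(n,k)\ge\frac1{17}\min\{k,\log k+\log\log n\}$.*

*Proof.* Write $\rho=\operatorname{Rand}(n,k)$. By Theorem 5, $\rho\ge\log k\ge1$.

Let $h$ be the largest integer in $\{0,\dots,k-1\}$ with $k^{5^h}\le n$. Put $n_i=k^{5^i}$ for $0\le i<h$, and $n_h=n$. For $0\le i<h$ we have $n_i\ge k\ge2$ and $n_{i+1}\ge n_i^5>2n_i^3$, so Lemma 9 gives
$$\operatorname{Rand}(n_{i+1},\,k-h+i+1)\ge\operatorname{Rand}(n_i,\,k-h+i)+\tfrac14.$$
Adding these inequalities yields $\rho\ge h/4$.

If $h=k-1$, then $k\le4\rho+1\le5\rho$. Otherwise $n<k^{5^{h+1}}$, so $\log\log n<3(h+1)+\log\log k$. Hence
$$\log k+\log\log n\le2\log k+3h+3\le2\rho+12\rho+3\rho=17\rho.\qquad\square$$

Theorems 5, 7 and 10 give the three lower bounds in Table 1, which completes the proof.
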